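# SHARP CONDITIONS FOR THE EXISTENCE OF γ-SUBGRADIENTS OF SYMMETRICALLY γ-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a symmetrically γ-convex function on a convex set $D$. We prove that, in a pre-Hilbert space, the γ-subdifferential $\partial_\gamma f(x)$ meets the Clarke generalized gradient $\partial f(x)$ at every interior point of $D$ near which $f$ is Lipschitzian. In a Hilbert space, lower semicontinuity of $f$ already gives $\partial_\gamma f(x)\ne\emptyset$ at all interior points. In Euclidean $\mathbb R^n$ no regularity is needed if $D$ contains the closed ball of radius γ about $x$, and this radius is optimal for $n\ge2$. These statements fail in $\ell_\infty^3$. For $f$ bounded above on a nonempty open set, we also weaken, in every normed space, N. N. Hai's conditions for the inclusion $\partial f(x)\subset\partial_\gamma f(x)$. In pre-Hilbert spaces of dimension at least two, his radius $2\gamma$ is lowered to the optimal value $\sqrt2\,\gamma$. Finally, we answer a question of Hai by giving a $C^1$ γ-convex function on $\mathbb R^n$, $n\ge7$, whose γ-subdifferential is empty at a point.

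*Mathematics Subject Classification.* 49J52, 52A01, 26B25, 46C05.

*Key words and phrases.* Rough convexity, symmetrical γ-convexity, γ-subdifferential, generalized gradient, Jensen inequality.

## 1. Introduction

Optimality conditions based on derivatives do not distinguish global minimizers from local ones. The γ-subdifferential of H. X. Phu [7, 8] uses difference quotients with a fixed step γ instead, and the condition $0\in\partial_\gamma f(x)$ excludes many minimizers that are only local. The functions suited to this tool are the γ-convex ones and their subclass of symmetrically γ-convex functions [4, 5]. Other kinds of rough convexity are treated in [6, 9]. Since a continuous convex function has a subgradient at each interior point of its domain, one would like to know whether the same holds for γ-subgradients.

The closest earlier work is that of N. N. Hai [3]. For a symmetrically γ-convex function $f$ on a convex subset $D$ of a normed space, he proved [3, Proposition 3.2] that
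$$\emptyset\ne\partial f(x)\subset\partial_\gamma f(x)\tag{1.1}$$
under three assumptions: $D$ contains a ball about $x$ of radius greater than γ, $f$ is continuous at all points at distance γ from $x$, and $f$ is Lipschitzian near $x$. If the radius exceeds $2\gamma$, the second assumption may be omitted, and in finite dimensions so may the third [3, Corollaries 3.3 and 3.5]. He also showed that a Gâteaux derivative is a γ-subgradient, and asked whether a continuous γ-convex function on a whole space can have an empty γ-subdifferential. We know of no later improvement of these conditions and no answer to the question.

Section 2 collects the preliminaries. In Section 3 we prove a Jensen inequality for several points in pre-Hilbert spaces and deduce the main result, Theorem 3.1. It shows that in these spaces the first two assumptions are not needed for nonemptiness at an interior point, and that in Hilbert spaces the third can be reduced to lower semicontinuity. Theorem 3.2 then gives (1.1) in all normed spaces under weaker hypotheses than those of [3]. In Section 4 we show that the radii γ and $\sqrt2\,\gamma$ in these results are optimal, and that neither the inner product nor the symmetry can be omitted from Theorem 3.1. The last example answers Hai's question.

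## 2. Definitions and auxiliary properties

Throughout, $X\neq\{0\}$ is a real normed space, $D\subset X$ is nonempty and convex, and $\gamma>0$. We follow the notation of [3]. The closed ball and the sphere with center $x$ and radius $r$ are $\mathcal U_r(x)$ and $S_r(x)$. We put $S=S_1(0)$ and
$$\operatorname{int}_rD=\{x:\ \mathcal U_{r'}(x)\subset D\text{ for some }r'>r\}.$$
The inner product of a pre-Hilbert space is written $(\cdot|\cdot)$.

**Definition 2.1.** A function $f:D\to\mathbb R$ is *γ-convex* if
$$f(y+\gamma s)-f(y)\le f(y+(t+\gamma)s)-f(y+ts)$$
whenever $s\in S$, $t\ge0$ and $y,\,y+(t+\gamma)s\in D$. It is *symmetrically γ-convex* if, for the same $y,s,t$,
$$f(y+ts)\le\frac{\gamma f(y)+t f(y+(t+\gamma)s)}{\gamma+t}.\tag{2.1}$$

The second property implies the first. For γ-convex $f$, Phu's γ-subdifferential is given by [3, Proposition 2.5]
$$\partial_\gamma f(x)=\{\xi\in X^*:\ \langle\xi,v-x\rangle\le f(v)-f(x)\text{ for all }v\in D\cap S_\gamma(x)\}.\tag{2.2}$$
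This is the only description we shall use.

If $f$ is Lipschitzian near $x$, then
$$f^\circ(x;h)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}t$$
is continuous and sublinear in $h$, and $\partial f(x)=\{\xi\in X^*:\xi\le f^\circ(x;\cdot)\}$ is nonempty [1, Section 2.1].

**Lemma 2.1.** *A function $f:D\to\mathbb R$ is symmetrically γ-convex if and only if*
$$f(y)\le(1-\theta)f(a)+\theta f(b)$$
*whenever $a,b\in D$, $\theta\in[0,1]$, $y=(1-\theta)a+\theta b$ and $\|y-b\|\ge\gamma$.*

*Proof.* The condition contains (2.1). For the converse we may assume $y\ne a$. Let $c\in[y,b]$ be at distance γ from $y$. Two applications of (2.1) give
$$\frac{f(y)-f(a)}{\|y-a\|}\le\frac{f(c)-f(y)}\gamma\le\frac{f(b)-f(y)}{\|b-y\|}.\qquad\square$$

Boundedness and Lipschitz properties of the following kind are due to Hai and Phu [4, 5]. We include a proof of the form we need.

**Lemma 2.2.** *Let $f:D\to\mathbb R$ be symmetrically γ-convex and bounded above on a nonempty open set contained in $D$, and let $x\in\operatorname{int}_\gamma D$. Then $f$ is bounded above near each point of $\operatorname{int}D$ and is Lipschitzian near $x$.*

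*Proof.* Call $z\in\operatorname{int}D$ *good* if $f$ is bounded above near $z$. Suppose that $z$ is good, $w\in D$, $0<\theta<1$, and that $y=(1-\theta)z+\theta w$ is at distance greater than γ from $z$ or from $w$. Varying $z$ in Lemma 2.1 shows that $y$ is good.

Since a good point exists, this rule shows that all points of the open set $\operatorname{int}_\gamma D$ are good. Now let $y=x+ts\in\operatorname{int}D$ with $s\in S$. If $t\ge\gamma$, apply the rule with $z=x-\delta s$, $w=y+\delta s$ and small $\delta>0$. If $0<t<\gamma$, apply it with $z=x+\gamma s$ and $w=x-\gamma s$. Thus every interior point is good.

Fix $s\in S$ and $\gamma<t_1<t_2$ with $w=x+t_2s\in\operatorname{int}D$, and put $\theta=t_1/t_2$. For $y$ near $x$ we have $x+t_1s=(1-\theta)y+\theta w'$ with $w'$ near $w$. By Lemma 2.1, $f$ is therefore bounded below near $x$. It is bounded above near $x\pm\gamma s$, so (2.1) gives $L,\delta>0$ such that
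$$f(y+tu)-f(y)\le Lt$$
whenever $\|y-x\|<\delta$, $0\le t<\delta$, and $u\in S$ is within δ of $s$ or of $-s$.

Choose $N>1$ so that $(Ns+e)/\|Ns+e\|$ is within δ of $s$ for all $e\in S$. For $y,y'$ close to $x$, pass from $y$ to $y'+N\|y'-y\|s$ and then to $y'$. This gives $f(y')-f(y)\le L(2N+1)\|y'-y\|$. □

## 3. Existence of γ-subgradients

We say that $f$ satisfies *condition* (R) at $x\in D$ if
$$\limsup_{t\downarrow0}f(x+t(z-x))\ge f(x)\quad\text{for all }z\in D.\tag{R}$$
Lower semicontinuity at $x$ implies (R). If $f$ is symmetrically γ-convex and $\mathcal U_\gamma(x)\subset D$, then (R) holds automatically, because
$$f(x)\le\frac{\gamma f(x+ts)+tf(x-\gamma s)}{\gamma+t}\qquad(s\in S,\ 0<t\le\gamma).$$

Our main tool extends Lemma 2.1 to any number of points. Note that the position of $v_0$ is unrestricted.

**Proposition 3.1.** *Let $X$ be a pre-Hilbert space, let $f:D\to\mathbb R$ be symmetrically γ-convex, and let $x=\sum_{i=0}^m\lambda_iv_i$ be a convex combination of points of $D$. Then*
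$$f(x)\le\sum_{i=0}^m\lambda_if(v_i)\tag{3.1}$$
*in each of the following cases:*

(a) *$\|v_i-x\|>\gamma$ for $1\le i\le m$;*

(b) *$\|v_i-x\|\ge\gamma$ for $1\le i\le m$, and* (R) *holds at $x$.*

*Proof.* (a) We use induction on $m$, the case $m=0$ being trivial. A point of weight zero can be discarded and the others renumbered, so assume that all $\lambda_i>0$. For $\mu\in\mathbb R_+^{m+1}$ with $\mu_0=\lambda_0$, put
$$|\mu|=\sum_i\mu_i,\qquad y(\mu)=\frac1{|\mu|}\sum_i\mu_iv_i,\qquad\Phi(\mu)=|\mu|f(y(\mu))-\sum_i\mu_if(v_i).$$
We must show that $\Phi(\lambda)\le0$.

Let Ω be the relatively open set of those μ for which $\|y(\mu)-v_i\|>\gamma$ for all $i\ge1$. Suppose that $\mu\in\Omega$, and that $\mu'\ge0$ is obtained by subtracting $t\geq0$ from one coordinate $\mu_i$, $i\ge1$. Then $|\mu|y(\mu)=|\mu'|y(\mu')+tv_i$, and Lemma 2.1 gives
$$\Phi(\mu)\le\Phi(\mu').\tag{3.2}$$

We now use the classical fact that moving away from the nearest point of a convex set increases the distance to all its points. Let $c=\sum_{i\ge1}\nu_iv_i$, where $\nu_i\ge0$ and $\sum\nu_i=1$, be the point of $\operatorname{conv}\{v_1,\dots,v_m\}$ nearest to $x$. Then $(x-c\,|\,x-v_i)\ge\|x-c\|^2$ for $i\ge1$. Put
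$$\nu_0=0,\qquad T=\min\{\lambda_i/\nu_i:\nu_i>0\},\qquad\mu^\tau=\lambda-\tau\nu\quad(0\le\tau\le T).$$
We have $0<T\le1-\lambda_0<1$, and for $i\ge1$,
$$y(\mu^\tau)=x+\frac\tau{1-\tau}(x-c),\qquad\|y(\mu^\tau)-v_i\|^2\ge\|x-v_i\|^2+2\tau\|x-c\|^2.\tag{3.3}$$
Hence the compact segment $[\lambda,\mu^T]$ lies in Ω.

Divide this segment into $N$ equal parts, and traverse each part by lowering one coordinate at a time. All intermediate vectors are nonnegative, and for large $N$ they lie in Ω. By (3.2), $\Phi(\lambda)\le\Phi(\mu^T)$. Since $\mu^T\in\Omega$ has a zero coordinate, the induction hypothesis at $y(\mu^T)$ gives $\Phi(\mu^T)\le0$.

(b) The weight vectors representing $x$ form a polytope, and the right side of (3.1) is minimized at one of its vertices. At a vertex, the points with positive weight are affinely independent. After discarding and renumbering, we may therefore assume that all $\lambda_i>0$, that $v_0,\dots,v_m$ are affinely independent, and that $m\ge1$.

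Then $c\ne x$ in the construction above. By (3.3), part (a) applies at $y(\mu^\tau)$ for $0<\tau\le T$, so
$$f\Big(x+\frac\tau{1-\tau}(x-c)\Big)\le\sum_i\frac{\lambda_i-\tau\nu_i}{1-\tau}f(v_i).$$
Letting $\tau\downarrow0$ and using (R), we obtain (3.1). □

We can now prove the main result.

**Theorem 3.1.** *Let $X$ be a pre-Hilbert space, let $f:D\to\mathbb R$ be symmetrically γ-convex, and let $x\in\operatorname{int}D$. If $f$ is Lipschitzian near $x$, then*
$$\partial f(x)\cap\partial_\gamma f(x)\ne\emptyset.\tag{3.4}$$
*Moreover, $\partial_\gamma f(x)\ne\emptyset$ in each of the following cases:*

(a) *condition* (R) *holds at $x$, and $f$ is bounded above near $x$;*

(b) *condition* (R) *holds at $x$, and $\dim X<\infty$;*

(c) *$X$ is complete, and $f$ is lower semicontinuous on a neighborhood of $x$;*

(d) *$\mathcal U_\gamma(x)\subset D$, and $f$ is bounded above on a nonempty open set contained in $D$.*

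*Proof.* Condition (R) holds at $x$ in every case. Let $C$ be the convex cone of all finite sums $d=\sum\mu_i(v_i-x)$ with $\mu_i\ge0$ and $v_i\in D\cap S_\gamma(x)$, including the empty sum. For $d\in C$, put
$$p(d)=\inf\sum\mu_i\big(f(v_i)-f(x)\big),$$
the infimum being taken over all such representations of $d$.

If $x-d\in D$, we can apply Proposition 3.1(b) to the identity
$$\Big(1+\sum\mu_i\Big)x=(x-d)+\sum\mu_iv_i,$$
with $v_0=x-d$. This yields
$$p(d)\ge f(x)-f(x-d)\qquad(d\in C,\ x-d\in D).\tag{3.5}$$
Since $p$ is positively homogeneous and $x\in\operatorname{int}D$, it is finite on $C$. It is also subadditive, and $p(0)=0$.

Suppose that σ is a continuous sublinear function on $X$ with
$$p(d)+\sigma(-d)\ge0\qquad(d\in C).\tag{3.6}$$
We apply the usual sandwich argument. The function $q(h)=\inf_{d\in C}\{p(d)+\sigma(h-d)\}$ satisfies $-\sigma(-h)\le q(h)\le\sigma(h)$, is sublinear, and is at most $p$ on $C$. By the Hahn–Banach theorem there is a linear functional $\xi\le q$. It is continuous because $\xi\le\sigma$. For $v\in D\cap S_\gamma(x)$,
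$$\langle\xi,v-x\rangle\le p(v-x)\le f(v)-f(x).$$
Thus $\xi\in\partial_\gamma f(x)$ and $\xi\le\sigma$.

If $f$ is Lipschitzian near $x$, replace $d$ by $td$ in (3.5), divide by $t$, and let $t\downarrow0$. This gives (3.6) for $\sigma=f^\circ(x;\cdot)$ and proves (3.4).

In the other cases it suffices to find $d_0\in C$ and $r>0$ such that $p$ is bounded below on $C\cap\mathcal U_r(d_0)$. Indeed, the inequality $p(d)\ge p(d_0+d)-p(d_0)$ then bounds $p$ below on $C\cap\mathcal U_r(0)$. By homogeneity, (3.6) holds with $\sigma=M\|\cdot\|$ for some $M>0$.

In case (a), use (3.5) with $d_0=0$. In case (b), take $d_0$ in the relative interior of $C$, where the convex function $p$ is continuous. In case (d) we have $C=X$, and (3.5) applies with $x-d_0$ in the given open set.

In case (c), choose $\rho>0$ such that $f$ is lower semicontinuous on $\mathcal U_\rho(x)\subset D$. The set $Z=\{d\in\overline C:\|d\|<\rho\}$ is a nonempty Baire space. It is covered by the relatively closed sets $\{d\in Z:f(x-d)\le n\}$, $n\in\mathbb N$, so one of them has nonempty interior in $Z$. That interior contains a point $d_0\in C$, and (3.5) gives the required bound. □

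For Euclidean norms, the next corollary replaces the condition $x\in\operatorname{int}_{2\gamma}D$ of [3, Corollary 3.5]. It also shows that the exceptional null set in [3, Corollary 3.1] is empty.

**Corollary 3.1.** *Let $f$ be any symmetrically γ-convex function on a convex subset $D$ of Euclidean $\mathbb R^n$. If $\mathcal U_\gamma(x)\subset D$, then $\partial_\gamma f(x)$ is nonempty, convex and compact.*

*Proof.* Condition (R) is automatic, so Theorem 3.1(b) applies. By (2.2), the set is closed and convex. The inequalities for $v=x\pm\gamma e_i$, where $e_1,\dots,e_n$ is the standard basis, show that it is bounded. □

We turn to the inclusion (1.1) in an arbitrary normed space. Put
$$\kappa(X)=\sup_{s\in S}\ \inf_{e\in S}\ \max\{\|s+e\|,\|s-e\|\}.$$
This is one of the parameters of the unit sphere studied by Gao and Lau [2]. It satisfies $1\le\kappa(X)\le2$.

**Theorem 3.2.** *Let $X$ be a normed space, and let $f:D\to\mathbb R$ be symmetrically γ-convex and bounded above on a nonempty open set contained in $D$. Assume one of the following:*

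(i) *$x\in\operatorname{int}_\gamma D$, and $\liminf_{t\downarrow0}f(x+(\gamma+t)s)\le f(x+\gamma s)$ for all $s\in S$;*

(ii) *$x\in\operatorname{int}_{\kappa(X)\gamma}D$.*

*Then $f$ is Lipschitzian near $x$, and $\emptyset\ne\partial f(x)\subset\partial_\gamma f(x)$.*

*Proof.* Lemma 2.2 applies in both cases. Fix $s\in S$ and put $v=x+\gamma s$.

Assume (i). Choose $\delta>0$ with $z=x-\delta s\in\operatorname{int}D$, and let $f\le M$ near $z$. For small $t>0$,
$$v=\theta z+(1-\theta)(v+ts),\qquad\theta=\frac t{\gamma+\delta+t}.$$
Since $\|v-z\|>\gamma$, we may vary $z$ in Lemma 2.1, and we obtain
$$\limsup_{v'\to v}f(v')\le\theta M+(1-\theta)f(v+ts).$$
Taking the lower limit as $t\downarrow0$ shows that $f$ is upper semicontinuous at $v$. As in [3], inequality (2.1) and continuity at $x$ now give
$$f^\circ(x;s)\le\limsup_{y\to x,\ t\downarrow0}\frac{f(y+(\gamma+t)s)-f(y)}{\gamma+t}\le\frac{f(v)-f(x)}\gamma.$$
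The inclusion follows from (2.2).

It remains to show that (ii) implies (i). By (ii), there is $e\in S$ with $v\pm\gamma e\in\operatorname{int}D$. Put $h_\pm=\alpha s\pm e$, with $0<\alpha<1$ so small that both points $v+\gamma h_\pm/\|h_\pm\|$ lie in $\operatorname{int}D$. Let $f\le M$ near these two points. Since $h_++h_-=2\alpha s$, inequality (2.1) gives, for small $t>0$,
$$f(v+th_+)\le\frac{\gamma f(v)+t\|h_+\|M}{\gamma+t\|h_+\|},\qquad f(v+2\alpha ts)\le\frac{\gamma f(v+th_+)+t\|h_-\|M}{\gamma+t\|h_-\|}.$$
Letting $t\downarrow0$ proves (i). □

Case (i) contains [3, Proposition 3.2], and case (ii) contains [3, Corollaries 3.3 and 3.4].

**Corollary 3.2.** *Let $X$ be a pre-Hilbert space with $\dim X\ge2$, and let $f:D\to\mathbb R$ be symmetrically γ-convex and bounded above on a nonempty open set contained in $D$. Then* (1.1) *holds at every $x\in\operatorname{int}_{\sqrt2\gamma}D$.*

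*Proof.* For $s,e\in S$ we have $\max_\pm\|s\pm e\|^2=2+2|(s|e)|$. Hence $\kappa(X)=\sqrt2$. □

**Remark.** Some regularity is necessary in infinite dimensions. A discontinuous linear functional is symmetrically γ-convex, and by (2.2) its γ-subdifferential is empty everywhere.

## 4. Sharpness of the conditions

By scaling, it suffices to construct each example for one value of γ. We take $\gamma=1$ in the first three. The first example shows that $\sqrt2$ cannot be lowered in Corollary 3.2, and that (3.4) cannot be strengthened to an inclusion.

**Proposition 4.1.** *In every pre-Hilbert space there is a bounded symmetrically γ-convex function on $\mathcal U_{\sqrt2\gamma}(0)$ which is Lipschitzian near $0$ and satisfies $\partial f(0)\not\subset\partial_\gamma f(0)$.*

*Proof.* Put
$$f(y)=\begin{cases}\min\{2\|y\|,\frac12\},&\|y\|\le\frac12,\\ \|y\|,&\frac12\le\|y\|\le1,\\ 5\|y\|^2,&1<\|y\|\le\sqrt2.\end{cases}$$
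This is a nondecreasing function of $\|y\|$, and $f\ge\|\cdot\|$. We check the condition of Lemma 2.1 for $y\in\,]a,b[$ with $\ell=\|b-y\|\ge1$, using the identity
$$2(y\,|\,b-y)=\|b\|^2-\|y\|^2-\ell^2.\tag{4.1}$$

If $\frac12\le\|y\|\le1$, the condition follows from the convexity of the norm.

If $\|y\|>1$, then (4.1) is negative, so $\|a\|>\|y\|>1$. The affine function $A(z)=5(\|z\|^2-\|z-y\|^2)$ satisfies $A(y)=f(y)$ and $A(a)\le f(a)$. Also $A(b)\le f(b)$, since $A(b)\le0$ when $\|b\|\le1$. The condition follows.

If $\|y\|<\frac12$, then $f(b)\ge f(y)$, so only the case $\|a\|<\|y\|$ needs attention. In that case (4.1) is positive, and hence $\|b\|>1$. Since $\ell<2$,
$$\frac{f(y)-f(a)}{\|y-a\|}\le2<\frac{f(b)-f(y)}\ell.$$

Thus $f$ is symmetrically 1-convex. The sets $\partial f(0)$ and $\partial_1f(0)$ are the dual balls about $0$ of radii 2 and 1, respectively. □

The next two examples use a penalty construction. We write
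$$g'(y;h)=\liminf_{t\downarrow0}\frac{g(y+th)-g(y)}t.$$

**Lemma 4.1.** *Let $K\subset D$ be nonempty compact convex sets, let $d=\operatorname{dist}(\cdot,K)$, and let $g:X\to\mathbb R$ be upper semicontinuous. Suppose there are $L,\eta>0$ such that, whenever $y,b\in D$, $\|y-b\|\ge1$, $g(y)>0$ and $d(y)<\eta$, we have*

(i) *$g'(y;y-b)\ge-L$;*

(ii) *$g'(y;y-b)\ge g(y)$ if also $d(b)<\eta$.*

*Then $f=\max\{g,Md\}$ is symmetrically 1-convex on $D$ for all large $M$.*

*Proof.* Take $M>0$ with $M\eta>L+\max_Dg$. We claim that
$$f'(y;y-b)\ge f(y)-f(b)\qquad(y,b\in D,\ \|y-b\|\ge1).\tag{4.2}$$
If $f(y)=Md(y)$, this follows from $f\ge Md$ and the convexity of $d$. Otherwise $f(y)=g(y)>0$, $d(y)<\eta$ and $f'(y;\cdot)\ge g'(y;\cdot)$. If $d(b)<\eta$, use (ii) and $f(b)\ge0$. If $d(b)\ge\eta$, use (i) and $f(y)-f(b)<-L$. This proves (4.2).

Fix such $y,b$ and put $Q(t)=[f(b+t(y-b))-f(b)]/t$. On the interval where $t\ge1$ and $b+t(y-b)\in D$, the function $Q$ is upper semicontinuous. By (4.2), its lower right Dini derivative is nonnegative. For $\varepsilon>0$, the maximum of $Q(t)+\varepsilon t$ on a compact subinterval must therefore be attained at the right endpoint. Hence $Q$ is nondecreasing, and $Q(1)\le Q(t)$ is the condition of Lemma 2.1. □

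We now show that the radius in Corollary 3.1 is optimal, and that (R) cannot be omitted from Theorem 3.1(a) or (b).

**Proposition 4.2.** *Let $n\ge2$ and $0<\rho<\gamma$. In Euclidean $\mathbb R^n$ there are a compact convex set $D\supset\mathcal U_\rho(0)$ and a bounded symmetrically γ-convex function $f:D\to\mathbb R$ with $\partial_\gamma f(0)=\emptyset$.*

*Proof.* Write $y=(p,q)\in\mathbb R\times\mathbb R^{n-1}$, and fix a unit vector $u_0\in\mathbb R^{n-1}$. Let $K$ be the triangle with vertices
$$v_1=(-1,0),\qquad v_{2,3}=\big(\tfrac12,\pm\tfrac{\sqrt3}2u_0\big).$$
In its plane, $K$ is given by $p\le\frac12$ and $\sqrt3\|q\|\le1+p$. Let $D=\operatorname{conv}(K\cup\mathcal U_\rho(0))$. This set lies in the unit ball and meets $S$ only at the three vertices.

Put $k=1.4$, $w=p+\sqrt3\|q\|$, and
$$\Gamma=\{y:w\le1.46\,p\},\qquad G(y)=(1+\varepsilon)\exp(kp)-1-kw,$$
where $\varepsilon>0$ will be chosen below. The set Γ is a closed convex cone containing no vertex of $K$. Let $g_1=\max\{G,0\}$ on Γ and $g_1=0$ elsewhere. Let $g$ be the maximum of $g_1$ and its two rotations through $\pm2\pi/3$ in the plane of $K$. Then $g$ is upper semicontinuous, $g(0)=\varepsilon$, and $g(v_i)=0$.

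By rotational symmetry, it suffices to check the hypotheses of Lemma 4.1 for pairs with $g(y)=G(y)$ in the set
$$P=\{(y,b)\in(\Gamma\cap D)\times D:\ G(y)\ge0,\ \|y-b\|\ge1,\text{ and }b=v_1\text{ if }y=0\}.$$

*Step 1: small $y$.* Suppose that $0\ne y\in\Gamma$, $b\in D$ and $\|y-b\|\ge1$. If $\|y\|$ is small, then $b$ is close to a vertex. For $j=2,3$ we have $(v_j|y)\ge0.27p\ge\|y\|/4$. Thus $\|b-v_j\|\le\frac18$ and $\|y\|<\frac14$ would give
$$\|y-b\|^2\le1-\tfrac14\|y\|+\|y\|^2<1.$$
So $b\to v_1$ as $y\to0$. Consequently $P$ is compact. Since $-v_1\in\operatorname{int}\Gamma$, there is also $\delta>0$, independent of ε, such that $y-b\in\Gamma$ whenever $(y,b)\in P$ and $\|y\|<\delta$.

*Step 2: the choice of ε.* For $0\le p\le\frac12$, convexity gives $\exp(kp)-1\le2.03p$, whereas $kw=2.044p$ on the boundary of Γ. Choose ε so small that $G<0$ at all boundary points of Γ in $K$ with $\|y\|\ge\delta$. By compactness, there is $\eta>0$ such that the same holds at all boundary points of Γ in $D$ with $\|y\|\geq\delta$ and $d(y)<\eta$.

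If $(y,b)\in P$ and $d(y)<\eta$, we now have $y\in\operatorname{int}\Gamma$ or $y-b\in\Gamma$. In both cases $y+t(y-b)\in\Gamma$ for small $t>0$. Let $\theta\in[0,\pi]$ be the angle between $y-b$ and $(1,0)$. When $g(y)=G(y)$, we obtain
$$g'(y;y-b)\ge\|y-b\|\,A(y,b),$$
where
$$A(y,b)=k\big[((1+\varepsilon)\exp(kp)-1)\cos\theta-\sqrt3\sin\theta\big].$$
The function $A$ is continuous on $P$, which gives (i). By compactness, (ii) will hold for a smaller η once we show that $A>G$ on $P\cap(K\times K)$.

*Step 3: pairs in $K$.* For such a pair, the point $y-(y-b)/\|y-b\|$ lies in $K$. Hence
$$-\cos\theta\le\tfrac12-p,\qquad B:=\cos\theta+\sqrt3\sin\theta\le1+w\le1.73<\sqrt3.$$
As $B=2\sin(\theta+\pi/6)$, either $\theta<\pi/6$ or $\theta>\pi/2$.

In the second case put $m=-\cos\theta\in\,]0,\frac12-p]$. The concavity of $\sqrt{3(1-m^2)}-m$ on $[0,\frac12]$ gives
$$B\ge1+(\sqrt3-1)(1-2m)\ge1+2(\sqrt3-1)p.$$
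Since $2(\sqrt3-1)>1.46$, this forces $y=0$. But then $b=v_1$ and $\theta=0$, a contradiction.

Thus $\theta<\pi/6$. As a function of $\tan\theta\in[0,1/\sqrt3]$, the quantity $B$ is concave, with endpoint values $1$ and $\sqrt3$. Therefore
$$\sqrt3\tan\theta\le\frac{B-1}{\sqrt3-1}\le1.37w,$$
and
$$A=k\cos\theta\,\big(G+kw-\sqrt3\tan\theta\big)\ge1.2\,(G+0.03w)>G.$$
The last inequality holds because $G$ and $w$ are nonnegative and do not vanish together.

Lemma 4.1 now gives a function $f$ with $f(0)=\varepsilon$ and $f(v_i)=0$. Any $\xi\in\partial_1f(0)$ would satisfy $\langle\xi,v_i\rangle\le-\varepsilon$ for all $i$. This is impossible because $v_1+v_2+v_3=0$. □

The following example shows that every assertion of Theorem 3.1 can fail without the inner product.

**Proposition 4.3.** *On the ball $\mathcal U_\gamma(0)$ of $\ell_\infty^3$ there is a Lipschitzian symmetrically γ-convex function $f$ with $\partial_\gamma f(0)=\emptyset$.*

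*Proof.* Let $D=[-1,1]^3$. Let $K$ be the tetrahedron with vertices $(\pm1,0,\frac14)$ and $(0,\pm1,-\frac14)$, that is,
$$K=\{y:\ 2|y_1|\le1+4y_3,\ \ 2|y_2|\le1-4y_3\}.$$
Write $r=|y_1|$ and $t=|y_2|$, so that $r+t\le1$ on $K$. Put $\varepsilon=10^{-4}$, $N=2-4\varepsilon$, and
$$\varphi(r)=Nr^2-(1-2\varepsilon)r,\qquad\psi(t)=\varepsilon+(1+2\varepsilon)t+\tfrac23t^2,$$
$$G(y)=\varphi(r)+\psi(t)-4y_3,\qquad\widetilde G(y)=G(y_2,y_1,-y_3),\qquad g=\min\{G,\widetilde G\}.$$
Then $g(0)=\varepsilon$, and $g<0$ at the four vertices, which are unit vectors with sum zero. As before, it suffices to check the hypotheses of Lemma 4.1. Hypothesis (i) holds because $g$ is locally Lipschitzian.

For (ii), by symmetry it is enough to prove that $\Delta:=G'(y;y-b)-G(y)$ is positive when $y,b\in D$ are near $K$, $\|y-b\|\ge1$ and $0\le G(y)\le\widetilde G(y)$. Near $K$ we have $|y_3-b_3|<1$, so $|y_j-b_j|\ge1$ for $j=1$ or $j=2$. For this $j$ we have $y_jb_j\le0$, and differentiation gives $\Delta\ge\Delta_j$, where
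$$\Delta_1=Nr^2+\tfrac23t^2-\varepsilon+4b_3+\varphi'(r)|b_1|-\psi'(t)|b_2|,$$
$$\Delta_2=Nr^2+\tfrac23t^2-\varepsilon+4b_3-|\varphi'(r)||b_1|+\psi'(t)|b_2|.$$
These expressions are continuous in $(y,b)$. By compactness, we need only prove $\Delta_j>0$ for $y,b\in K$ with $|y_j-b_j|\ge1$ and $0\le G(y)\le\widetilde G(y)$.

*Case $j=1$.* We have $|b_1|\ge1-r$, $|b_2|\le1-|b_1|$ and $4b_3\ge2|b_1|-1$. Since $\varphi'(r)+\psi'(t)+2>0$, these inequalities give
$$\Delta_1\ge\varepsilon+r\big(2-12\varepsilon-Nr-\tfrac43t\big)\ge\varepsilon+r\big(\tfrac23(1-r)-12\varepsilon\big).$$
On the other hand, $t\le1-r$ and $4y_3\ge2r-1$ imply
$$0\le G(y)\le\tfrac83(1-r)^2+\varepsilon(3-4r^2).$$
The right side is negative if $1-r<18\varepsilon$. Hence $1-r\ge18\varepsilon$, and $\Delta_1\ge\varepsilon$.

*Case $j=2$.* We have $|b_2|\ge1-t$, $4b_3\ge2|b_1|-1$, and $|\varphi'(r)|\le2+r^2$ for $0\le r\le1$. Therefore
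$$\Delta_2\ge(N-1)r^2+(1-2t)\big(\varepsilon+\tfrac t3\big).$$
If $t\ge\frac12$ and $t>r$, then $y_3\le0$ and
$$G(y)-\widetilde G(y)=(t-r)\big(2-(N-\tfrac23)(t+r)\big)-8y_3>0,$$
which is excluded. So $t<\frac12$ or $t=r=\frac12$. In both cases $\Delta_2>0$. □

Finally, symmetrical γ-convexity cannot be replaced by γ-convexity. This answers the first question in [3, Section 4] affirmatively.

**Proposition 4.4.** *For $n\ge7$ there is a continuously differentiable γ-convex function on the whole of Euclidean $\mathbb R^n$ whose γ-subdifferential is empty at some point.*

*Proof.* Let $N=n+1$. Identify $\mathbb R^n$ isometrically with the hyperplane $H=\{y\in\mathbb R^N:\sum y_i=1\}$, on which $\|y\|^2\ge1/N$. Take $\gamma^2=1-1/N$, write $t^-=\max\{-t,0\}$, and put
$$f(y)=\|y\|^2-\frac{\gamma^2}2\log\|y\|^2+\gamma^2N\sum_i(y_i^-)^2.$$
For $a,b\in H$ with $\|a-b\|=\gamma$, a direct computation gives
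$$(\nabla f(b)-\nabla f(a)\,|\,b-a)=\gamma^2(a|b)\big(\|a\|^{-2}+\|b\|^{-2}\big)+2\gamma^2N\sum_i(a_i^--b_i^-)(b_i-a_i).$$
The $i$-th term of the sum is at least $\max\{0,-a_ib_i\}$, and $\|a\|^{-2}+\|b\|^{-2}\le2N$. So the expression is nonnegative. It follows that $t\mapsto f(y+(t+\gamma)s)-f(y+ts)$ is nondecreasing for $y\in H$ and every unit vector $s$ parallel to $H$. Thus $f$ is γ-convex.

The point $x=(1/N,\dots,1/N)$ is the mean of the standard basis vectors $e_i$, and $\|e_i-x\|=\gamma$. Since $N\ge8$,
$$f(e_i)-f(x)=\gamma^2\big(1-\tfrac12\log N\big)<0.$$
Summing the inequalities in (2.2) for $v=e_1,\dots,e_N$ shows that $\partial_\gamma f(x)=\emptyset$. □

## 5. Concluding remarks

In Euclidean spaces of dimension at least two, the two conclusions of [3] have different thresholds. The critical radius is γ for the existence of a γ-subgradient, and $\sqrt2\,\gamma$ for the inclusion of the Clarke generalized gradient. Two questions are left open here.

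In a finite dimensional normed space, is $x\in\operatorname{int}_\gamma D$ enough for a symmetrically γ-convex function to have a γ-subgradient at $x$? Proposition 4.3 shows only that $\mathcal U_\gamma(x)\subset D$ is not enough.

Does Proposition 4.4 hold for $2\le n\le6$? It fails for $n=1$ by [3, Corollary 2.3].
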